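# A CRITERION FOR THE TIME-UNIFORM CONVERGENCE OF A BRANCHING PARTICLE METHOD TO THE SOLUTION OF THE ZAKAI EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the branching particle system of Crisan, Gaines, and Lyons, started from $n$ independent samples and branching at intervals of length $\delta_n\to0$. We assume that the law of the signal becomes asymptotically absolutely continuous with respect to an invariant probability, and that the sensor function is square integrable for that probability and does not vanish along the signal. We prove that the $L^1$ error then tends to zero uniformly on $[0,\infty)$ if and only if $n\sqrt{\delta_n}\to\infty$ and the law of the future observations, given the present state, is absolutely continuous with respect to the stationary law of the observations. The second condition holds for every signal that is ergodic in total variation. For bounded sensors, under density, moment, and nondegeneracy conditions, the uniform error is of exact order $n^{-1/4}$ when $\delta_n=1/n$. The population of this system typically grows exponentially in time. For bounded sensors and under density and moment conditions, a variant with polynomially growing population satisfies the same upper bound.

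**Key words.** nonlinear filtering, Zakai equation, branching particle systems, time-uniform convergence, size-biased trees

**AMS subject classifications.** 93E11, 60G35, 60J85, 65C35

## 1. Introduction

A Markov process $X$, the signal, is observed through

$$Y_t=\int_0^t h(X_s)\,ds+W_t,\qquad t\ge0,$$

where $W$ is an independent Brownian motion. The conditional law of $X_t$ given the observations up to time $t$ is $\pi_t=p_t/p_t(1)$. If $A$ is the generator of $X$, the measure $p_t$ solves the Zakai equation

$$dp_t(\varphi)=p_t(A\varphi)\,dt+p_t(h^*\varphi)\,dY_t.$$

Crisan, Gaines, and Lyons [7] approximated $p_t$ by a cloud $U_n(t)$ of particles of mass $1/n$, which move like the signal and branch with minimal variance at intervals of length $\delta=1/n$. Their main theorem [7, Theorem 5.2] states that, for each fixed $t$,

$$\lim_{n\to\infty}\tilde E[d(U_n(t),p_t)]=0. \tag{1}$$

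Here $\tilde E$ refers to the measure under which $Y$ is a Brownian motion, and $d$ metrizes weak convergence. They assume that $h$ is bounded and continuous and that a backward stochastic partial differential equation has regular solutions.

In this paper we determine, for a large class of signals, when (1) holds uniformly over all $t\ge0$. The initial particles are sampled independently, and $\delta=\delta_n\to0$. We prove the following.

1. On bounded intervals, (1) holds as soon as $n\sqrt\delta\to\infty$ and $\int_0^t|h(X_s)|^2ds$ is finite. No regularity is needed (Theorem 5.1).
2. Suppose that the law of $X_t$ becomes asymptotically absolutely continuous with respect to an invariant probability $\mu$, that $\mu(|h|^2)<\infty$, and that $h(X)$ is not identically zero. Then (1) holds uniformly on $[0,\infty)$ if and only if $n\sqrt\delta\to\infty$ and an absolute continuity condition on the laws of the observations holds (Theorem 5.2, our main result). That condition is automatic for signals that are ergodic in total variation, however slowly.
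3. Suppose that $h$ is bounded, that the transition density has an upper bound, and that a moment and a nondegeneracy condition hold. Then, for $\delta=1/n$, the uniform error is of exact order $n^{-1/4}$. The supremum of the relative error over all integer times is also $O(n^{-1/4})$ in probability (Theorem 6.1). Here the signal need not be recurrent.

The mechanism is as follows. Given the observations, the mean number of particles is $np_t(1)$, and under the true law this typically grows exponentially. An error made at time $j$ is later amplified by a likelihood ratio that measures how much the future observations reveal about $X_j$. We show that these ratios, once finite, automatically grow subexponentially in $j$. For this reason neither a mixing rate nor the stability of the filter is required.

Sections 2 and 3 describe the model and the particle systems. Section 4 bounds the error by a sum along the trajectory of the signal, and section 5 proves the convergence theorems. Section 6 deals with rates and with the size of the population, and section 7 gives examples.

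The closest earlier work falls into four groups.

- **Branching filters on bounded intervals.** For regular diffusion models, Crisan [6] found the exact rate of the mean square error of $U_n$ and proposed faster variants, and Crisan and Xiong [8] proved central limit theorems; see also [2, Chapter 9] and [14]. The order $(n\sqrt\delta)^{-1}$ of the branching variance is known from this work, and its growth as $\delta\to0$ is also discussed in [13]. Our contribution concerns the horizon and the hypotheses.
- **Normalized filters with a fixed number of particles.** Uniform convergence was proved under strong mixing in [11], and in time average for ergodic signals under a tightness condition in [18]. Uniform bounds on asymptotic variances are in [12], [19]. The recent paper [10] gives uniform bounds on noncompact spaces for time-homogeneous potentials, and [9] controls whole trajectories with a logarithmic loss in the horizon.
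- **Unnormalized filters.** With a fixed number of particles, the bounds of [4], [19] on the relative variance of the total mass grow linearly in time.
- **Branching processes.** Given $Y$, the system is a multitype branching process in a random environment, and Theorem 5.2 is of Kesten–Stigum type; compare [1]. We use the size-biased trees of [15], [3], and truncation under the size-biased law as in [5].

Our results do not contain those of the second group, because our populations grow. Section 6 shows that polynomial growth can be enough.

## 2. The nonlinear filtering problem

Let $\mathcal X$ be a Polish space. Let $X$ be a time-homogeneous Markov process with càdlàg paths in $\mathcal X$, whose law depends measurably on the starting point. Its transition kernels are $\Pi_t$ and its initial law is $\pi_0$. The function $h:\mathcal X\to\mathbb R^m$ is Borel. Our only standing assumption is that, from every starting point,

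$$\int_0^t|h(X_s)|^2ds<\infty\quad\text{a.s. for all }t. \tag{2}$$

We write $\nu(f)$ or $(\nu,f)$ for an integral and $\|f\|=\sup|f|$. The filtrations of $X$ and $Y$ are $\mathcal F^X_t$ and $\mathcal Y_t$.

Let $P_\nu$ be the law of $(X,Y)$ when $X_0\sim\nu$, and let $P=P_{\pi_0}$. Under $\tilde P$ the signal has the same law and $Y$ is an independent Brownian motion. Put

$$Z_{s,t}=\exp\Big(\int_s^th^*(X_u)\,dY_u-\frac12\int_s^t|h(X_u)|^2du\Big).$$

For a fixed signal path the stochastic integral is a Wiener integral, so $Z_{0,t}$ has a version that is jointly measurable in the two paths. We fix one and obtain $Z_{s,t}$ by shifting both paths. The identity $Z_{s,u}=Z_{s,t}Z_{t,u}$ holds almost surely, and Fubini's theorem lets us use it under integrals over signal paths.

Let $\mathsf E_{s,x}$ denote integration over a signal path started from $x$ at time $s$, with $Y$ frozen. Define

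$$K_{s,t}f(x)=\mathsf E_{s,x}[Z_{s,t}f(X_t)],\qquad \psi_{s,t}=K_{s,t}1,\qquad p_t=\pi_0K_{0,t}.$$

The last formula is the Kallianpur–Striebel representation of the solution of the Zakai equation [7, (2)], and we take it as the definition of $p_t$. The kernel $K_{s,t}$ depends only on the increments of $Y$ in $[s,t]$. It satisfies $K_{s,u}=K_{s,t}K_{t,u}$ and $\tilde E[K_{s,t}f]=\Pi_{t-s}f$.

By the Cameron–Martin theorem, $P$ and $\tilde P$ are equivalent on $\sigma(X)\vee\mathcal Y_t$, with $dP/d\tilde P=Z_{0,t}$. Consequently

$$\frac{dP}{d\tilde P}=p_t(1)\ \text{ on }\mathcal Y_t,\qquad \frac{dP}{d\tilde P}=Z_{0,s}\psi_{s,t}(X_s)\ \text{ on }\mathcal F^X_s\vee\mathcal Y_t,\quad s\le t. \tag{3}$$

The $L^1$ distance between the densities of $N(0,1)$ and $N(a,1)$ is at most $\min\{2,|a|\}$, so

$$\tilde E\big[|Z_{s,t}-1|\,\big|\,X\big]\le\min\Big\{2,\Big(\int_s^t|h(X_u)|^2du\Big)^{1/2}\Big\}. \tag{4}$$

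The following consequence of Bayes' rule and Doob's inequality will be used repeatedly.

**LEMMA 2.1.** *Let $L_k>0$ be the density of $P$ with respect to $\tilde P$ along a filtration, and let $M_k\ge0$ be a $\tilde P$-submartingale for that filtration. Then $M_k/L_k$ is a $P$-submartingale, and*

$$P\Big(\sup_kM_k/L_k\ge c\Big)\le c^{-1}\sup_k\tilde E[M_k],\qquad c>0.$$

Finally, $Q_x$ denotes the law of the whole path $(Y_t)_{t\ge0}$ when $X_0=x$. For a finite signed measure $\nu$ we put $Q_\nu=\int Q_x\,\nu(dx)$. On $[0,t]$ this measure has density $\nu(\psi_{0,t})$ with respect to Wiener measure.

## 3. The branching particle systems $U_n$

Let $\delta=\delta_n$ be the reciprocal of a positive integer. We call $t_k=k\delta$ the grid times and write $G_k=Z_{t_{k-1},t_k}$.

*Initial condition.* There are $n$ particles of mass $1/n$, sampled independently from $\pi_0$.

*Evolution in time.*

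1. Between grid times the particles move independently, each with the law of the signal.
2. At time $t_k$ each particle is replaced by $q$ particles at its position. Here $q\in\{\lfloor G_k\rfloor,\lfloor G_k\rfloor+1\}$ has mean $G_k$, computed along the path of that particle. These choices are conditionally independent.

The measure $U_n(t)$ is $1/n$ times the sum of the Dirac masses at the particles, and is right-continuous in $t$. For $\delta=1/n$ this is the system of [7].

Given $Y$, the particles are independent of $X$ and have the same law under $P$ and $\tilde P$. We write $\mathbf E$ for this conditional expectation. Let $\mathcal F_t$ be generated by $Y$ and the particles up to time $t$. Then $dP/d\tilde P=p_t(1)$ on $\mathcal F_t$.

If $\tau$ is the last grid time not exceeding $t$, induction over the grid gives

$$\mathbf E(U_n(t),\varphi)=p_\tau(\Pi_{t-\tau}\varphi). \tag{5}$$

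By (4), for $\|\varphi\|\le1$,

$$\tilde E|p_\tau(\Pi_{t-\tau}\varphi)-p_t(\varphi)|\le\omega_\delta(\tau):=E\min\Big\{2,\Big(\int_\tau^{\tau+\delta}|h(X_s)|^2ds\Big)^{1/2}\Big\}. \tag{6}$$

We measure the error by

$$e_n(t)=\sup_{\|\varphi\|\le1}\tilde E|(U_n(t),\varphi)-p_t(\varphi)|,\qquad \bar e_n(t)=\tilde E|(U_n(t),1)-p_t(1)|,$$

where the supremum is over Borel functions. The metric of [7] is

$$d(\nu,\nu')=\sum_{k\ge0}\frac{|\nu(\varphi_k)-\nu'(\varphi_k)|}{2^k\|\varphi_k\|},\qquad\varphi_0=1.$$

Hence $\bar e_n(t)\le\tilde E[d(U_n(t),p_t)]\le2e_n(t)$, and both our upper and our lower bounds apply to (1).

**REMARK 3.1.** These are relative errors under the true law, since

$$e_n(t)=\sup_{\|\varphi\|\le1}E\Big|\frac{(U_n(t),\varphi)}{p_t(1)}-\pi_t(\varphi)\Big|.$$

Let $\pi^n_t=U_n(t)/(U_n(t),1)$, taken to be any probability measure after extinction. The triangle inequality gives $E|\pi^n_t(\varphi)-\pi_t(\varphi)|\le2\|\varphi\|e_n(t)$. Moreover, the $P$-probability that the system ever dies out is at most $\sup_t\bar e_n(t)$.

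Let $q$ have the offspring law with mean $G$, and let $\hat q$ have the size-biased law, which gives the value $i$ probability $i\,\mathbf P(q=i)/G$. Then

$$\mathbf E[\hat q-1]=\frac{\mathbf E[q(q-1)]}{G}\le2(G-1)^+,\qquad \mathbf E(1-u)^{\hat q-1}\le e^{-(G-1)^+u},\quad u\in[0,1]. \tag{7}$$

Both bounds are trivial for $G\le1$, when $\hat q=1$. For $G>1$ the first follows from $1\le q\le2G$. For the second, $\hat q$ stochastically dominates $q$, and $q-1$ is a sum of independent Bernoulli variables with total mean $G-1$.

We now recall the size-biased tree of [15], [3]. Fix $Y$ and a grid time $\tau$. Under $\mathbf P_{k,x}$, let $N$ be the number of descendants at time $\tau$ of a particle born at $x$ at time $t_k\le\tau$. Given a path $X$, called the spine, put

$$\hat N_k=1+\sum_{t_k<t_l\le\tau}\ \sum_{i=1}^{\hat q_l-1}N^{l,i}.$$

The variables on the right are independent given $X$. The variable $\hat q_l$ is size-biased with parameter $G_l$, and $N^{l,i}$ has the law of $N$ under $\mathbf P_{l,X_{t_l}}$.

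**LEMMA 3.2.** *For every $F\ge0$,*

$$\mathbf E_{k,x}[NF(N)]=\mathsf E_{t_k,x}\big[Z_{t_k,\tau}\,\mathbf E[F(\hat N_k)\mid X]\big].$$

*In particular, $\mathbf E_{k,x}N=\psi_{t_k,\tau}(x)$.*

*Proof.* For $t_k=\tau$ both sides equal $F(1)$. Otherwise, condition on the path of the particle up to $t_{k+1}$, and let $N^1,N^2,\dots$ be the family sizes of its children. By symmetry, the conditional mean of $NF(N)$ is

$$\sum_i i\,\mathbf P(q=i)\,\mathbf E[N^1F(N^1+\dots+N^i)]=G_{k+1}\,\mathbf E[N^1F(N^1+\dots+N^{\hat q})].$$

Apply the statement for $k+1$ to $N^1$, and integrate over the path using the Markov property. □

Let $\hat{\mathbf P}$ be the law under which the spine has the conditional distribution of the signal given $\mathcal Y_\tau$ under $P$. Lemma 3.2 gives

$$\mathbf E[NF(N)]=p_\tau(1)\,\hat{\mathbf E}F(\hat N_0),\qquad \hat{\mathbf E}[F(\hat N_k)\mid\mathcal F^X_{t_k}]=\frac{\mathbf E_{k,X_{t_k}}[NF(N)]}{\psi_{t_k,\tau}(X_{t_k})}. \tag{8}$$

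In the first identity, $N$ is the family size of one initial particle.

## 4. The spine sums

For a grid time $\tau$, define along the signal

$$S_\tau=\frac1{p_\tau(1)}\Big(1+\sum_{0<t_k\le\tau}(G_k-1)^+\psi_{t_k,\tau}(X_{t_k})\Big).$$

Let $\alpha_\tau\in(0,1]$ be the $\mathcal Y_\tau$-measurable solution of

$$E\big[\min\{S_\tau/(n\alpha),1\}\mid\mathcal Y_\tau\big]=\alpha. \tag{9}$$

It exists and is unique because the left side is continuous and nonincreasing in $\alpha$, with limit 1 at 0. The next estimate is a quantitative form of the usual spine argument.

**PROPOSITION 4.1.** *If $\tau$ is a grid time and $\tau\le t<\tau+\delta$, then*

$$e_n(t)\le5E[\alpha_\tau]+\omega_\delta(\tau),\qquad \bar e_n(\tau)\ge\tfrac1{63}E[\alpha_\tau]-n^{-1/2}.$$

*Proof.* Fix $Y$ and write $p=p_\tau(1)$, $S=S_\tau$, $\alpha=\alpha_\tau$. The family sizes $N_1,\dots,N_n$ of the initial particles are independent and identically distributed, with mean $p$.

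*The upper bound.* By (7), $\hat{\mathbf E}[\hat N_0\mid X]\le2pS$. Put $b=np\alpha$. By (8), Jensen's inequality given $X$, and (9),

$$n\,\mathbf E[N\min\{N/b,1\}]\le np\,\hat{\mathbf E}\min\{2S/(n\alpha),1\}\le2b.$$

The left side equals $I_1+I_2$, where $I_1=n\mathbf E[N^2/b;\,N\le b]$ and $I_2=n\mathbf E[N;\,N>b]$.

Let $\|\varphi\|\le1$, and let $\xi_i$ be the sum of $\varphi$ over the $i$th family at time $t$, so that $|\xi_i|\le N_i$. Splitting $\xi_i$ according to whether $N_i\le b$ gives

$$\mathbf E\Big|\sum_i(\xi_i-\mathbf E\xi_i)\Big|\le\sqrt{bI_1}+2I_2\le\frac{b+I_1}{2}+2I_2\le5b.$$

Divide by $n$, use $\tilde E[p\alpha]=E[\alpha]$, and apply (5) and (6).

*The lower bound.* Put $\zeta_i=N_i/p$ and $\varepsilon=\mathbf E|n^{-1}\sum_i\zeta_i-1|$, so that $E[\varepsilon]=\bar e_n(\tau)$. If $r_i$ are independent random signs, symmetrization gives $\mathbf E|\sum_i r_i\zeta_i|\le2n\varepsilon+\sqrt n$. By Khintchine's inequality,

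$$\mathbf E\Big(\sum_i\zeta_i^2\Big)^{1/2}\le na,\qquad a:=\sqrt3\,(2\varepsilon+n^{-1/2}).$$

Let $R_i=(\sum_{l\ne i}\zeta_l^2)^{1/2}$. Then $(\sum_i\zeta_i^2)^{1/2}\ge\sum_i\zeta_i^2/(\zeta_i+R_i)$, where $R_i$ is independent of $\zeta_i$ and has mean at most $na$. Jensen's inequality in $R_i$ yields $\mathbf E[\zeta_1^2/(\zeta_1+na)]\le a$.

Set $\lambda=1/(nap)$. Since $1-e^{-z}\le2z/(1+z)$, (8) gives

$$\gamma:=\hat{\mathbf E}[1-e^{-\lambda\hat N_0}]\le2a.$$

Define $g_k=\hat{\mathbf E}[e^{-\lambda\hat N_k}\mid\mathcal F^X_{t_k}]$. As $\hat N_k\le\hat N_0$, the sequence $1-g_k$ is dominated by the martingale $\hat{\mathbf E}[1-e^{-\lambda\hat N_0}\mid\mathcal F^X_{t_k}]$. Thus the event $B=\{\min_kg_k<1/2\}$ has $\hat{\mathbf P}(B)\le2\gamma$.

By $1-e^{-z}\ge ze^{-z}$ and (8),

$$u_k:=\mathbf E_{k,X_{t_k}}[1-e^{-\lambda N}]\ge\lambda\,\psi_{t_k,\tau}(X_{t_k})\,g_k.$$

Outside $B$, the second bound in (7) therefore gives

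$$\hat{\mathbf E}[e^{-\lambda\hat N_0}\mid X]\le\exp\Big(-\lambda-\sum_k(G_k-1)^+u_k\Big)\le e^{-S/(2na)}.$$

It follows that $\hat{\mathbf E}[1-e^{-S/(2na)}]\le3\gamma\le6a$. Since $\min\{z,1\}\le3(1-e^{-z/2})$, we obtain $\hat{\mathbf E}\min\{S/(na),1\}\le18a$. By (9), $\alpha\le18a\le63(\varepsilon+n^{-1/2})$. Taking expectations under $P$ completes the proof. □

We next compare $S_\tau$ with quantities that do not depend on $\delta$. For integers $1\le j\le T$, put

$$H_j=\int_{j-1}^j|h(X_s)|^2ds,\qquad \Gamma_T=\max_{1\le j\le T}\ j^2\sqrt{H_j}\,Z_{j-1,j}\,\frac{\psi_{j,T}(X_j)}{p_T(1)}.$$

Each $\Gamma_T$ is almost surely finite.

**PROPOSITION 4.2.** *Let $T\ge1$ be an integer.*

(i) *For every grid time $\tau\le T$ and every $c>0$,*

$$(E[\alpha_\tau])^2\le P(\Gamma_T>c)+\frac{3(1+c)}{n\sqrt\delta}. \tag{10}$$

(ii) *If $P(\int_0^T|h(X_s)|ds>0)>0$, there is $c>0$ such that $P(\sqrt\delta\,S_T\ge c)\ge c$ for all small $\delta$.*

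*Proof.* Write $v_k=\int_{t_{k-1}}^{t_k}|h(X_s)|^2ds$.

(i) For each integer $j\geq1$ with $j-1<\tau$, let

$$B_j=\sum_{j-1<t_k\le j\wedge\tau}(G_k-1)^+\psi_{t_k,\tau}(X_{t_k}),\qquad \xi_j=\frac{B_j}{p_\tau(1)}\cdot\frac{p_T(1)}{\sqrt{H_j}\,Z_{j-1,j}\,\psi_{j,T}(X_j)}.$$

If $H_j=0$, then $B_j=0$ and we set $\xi_j=0$. The variable $\xi_j$ is $\mathcal F^X_j\vee\mathcal Y_T$-measurable. Use (3), and then integrate out the increments of $Y$ after $\tau$:

$$E[\xi_j]=\tilde E\Big[\frac{Z_{0,j-1}B_j}{\sqrt{H_j}}\,\frac{p_T(1)}{p_\tau(1)}\Big]=\tilde E\Big[\frac{Z_{0,j-1}B_j}{\sqrt{H_j}}\Big].$$

Under $\tilde P$ and given $X$, the factors $Z_{0,j-1}$, $(G_k-1)^+$, and $\psi_{t_k,\tau}(X_{t_k})$ are independent. The first and third have mean 1, and the second has mean at most $\sqrt{v_k}$ by (4). The sum of $\sqrt{v_k}$ over $j-1<t_k\le j$ is at most $\sqrt{H_j/\delta}$. Hence $E[\xi_j]\le\delta^{-1/2}$.

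Now $S_\tau\le1/p_\tau(1)+\Gamma_T\sum_j\xi_j/j^2$ and $E[1/p_\tau(1)]=1$. Therefore $E[S_\tau/(1+\Gamma_T)]\le3\delta^{-1/2}$. By (9), $\alpha_\tau^2\le E[\min\{S_\tau/n,1\}\mid\mathcal Y_\tau]$, and (10) follows.

(ii) Under $P$,

$$(G_k-1)^+\ge(\log G_k)^+\ge\Big(\int_{t_{k-1}}^{t_k}h^*(X_s)\,dW_s\Big)^+.$$

Given $X$, the variables on the right are independent. Their sum over $t_k\le T$ has variance at most $\int_0^T|h(X_s)|^2ds$ and mean

$$\sum_k\sqrt{v_k/(2\pi)}\ge(2\pi\delta)^{-1/2}\int_0^T|h(X_s)|\,ds.$$

So $\sqrt\delta\sum_k(G_k-1)^+\ge\frac13\int_0^T|h(X_s)|ds$ with probability tending to 1 as $\delta\to0$.

Apply Lemma 2.1 to the filtration $\mathcal F^X_{t_k}\vee\mathcal Y_T$ and the martingale $M_k=p_T(1)$, which is constant in $k$. With probability at least $1-\varepsilon$, we have $Z_{0,t_k}\psi_{t_k,T}(X_{t_k})\ge\varepsilon p_T(1)$ for all $k$. Thus, outside an event of probability $\varepsilon+o(1)$,

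$$\sqrt\delta\,S_T\ge\frac{\varepsilon\int_0^T|h(X_s)|\,ds}{3\sup_{s\le T}Z_{0,s}},$$

where we take the continuous version of $Z_{0,\cdot}$. The right side does not depend on $\delta$ and is positive with a probability that does not depend on $\varepsilon$. Choosing $\varepsilon$ small proves the claim. □

## 5. Convergence of the sequence $U_n$

Throughout this section $\delta_n\to0$. On bounded intervals nothing beyond (2) is needed.

**THEOREM 5.1.** *Let $T\ge1$ be an integer.*

(i) *If $n\sqrt{\delta_n}\to\infty$, then $\sup_{t\le T}e_n(t)\to0$.*

(ii) *If $P(\int_0^T|h(X_s)|ds>0)>0$, there is $c>0$ such that, for all large $n$,*

$$\bar e_n(T)\ge c\min\{1,(n\sqrt{\delta_n})^{-1/2}\}.$$

For the infinite horizon we introduce two conditions. Given a probability $\mu$, write $\operatorname{sing}(\nu)$ for the mass of the $\mu$-singular part of $\nu$.

**Condition S.** There is an invariant probability $\mu$ such that $\mu(|h|^2)<\infty$ and $\operatorname{sing}(\pi_0\Pi_j)\to0$ as $j\to\infty$.

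**Condition D.** For every integer $j\ge0$, we have $Q_x\ll Q_\mu$ for $\pi_0\Pi_j$-almost every $x$.

Condition **S** holds for every stationary signal with $E|h(X_0)|^2<\infty$, ergodic or not. For a stationary signal, **D** says that the joint law of $X_0$ and the whole observation path is absolutely continuous with respect to the product of its marginals.

**THEOREM 5.2.** *Assume* **S**. *If* **D** *holds and $n\sqrt{\delta_n}\to\infty$, then*

$$\lim_{n\to\infty}\ \sup_{t\ge0}\ e_n(t)=0. \tag{11}$$

*Both hypotheses are necessary, even for the total mass, in the following sense.*

(i) *If* **D** *fails, there is $c>0$ such that $\limsup_{t\to\infty}\bar e_n(t)\ge c$ for every $n$ and every $\delta$.*

(ii) *If $P(\int_0^\infty|h(X_s)|ds>0)>0$ and $\sup_t\bar e_n(t)\to0$, then $n\sqrt{\delta_n}\to\infty$.*

**COROLLARY 5.3.** *Let $\mu$ be an invariant probability with $\mu(|h|^2)<\infty$. Suppose that $\operatorname{sing}(\Pi_j(x,\cdot))\to0$ for every $x$, as is the case if $\Pi_j(x,\cdot)\to\mu$ in total variation. If $n\sqrt{\delta_n}\to\infty$, in particular if $\delta_n=1/n$, then (11) holds for every initial law $\pi_0$.*

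By Remark 3.1, (11) implies that the normalized filter converges uniformly in time and that the probability of eventual extinction tends to zero.

We first prove two lemmas. Let $\theta$ be the shift $(X,Y)\mapsto(X_{1+\cdot},Y_{1+\cdot}-Y_1)$. Under $P_\nu$ the law of $\theta^j(X,Y)$ is $P_{\nu\Pi_j}$, so $\theta$ preserves $P_\mu$.

**LEMMA 5.4.** *Let $\mu$ be invariant, and let $\nu$ be a probability with $\operatorname{sing}(\nu\Pi_j)\to0$. Then every $\theta$-invariant event of $P_\mu$-probability 1 has $P_\nu$-probability 1. Moreover, $Q_\nu\ll Q_\mu$.*

*Proof.* Such an event $B$ has probability 1 from $\mu$-almost every starting point. Hence $P_\nu(B)=P_{\nu\Pi_j}(B)\ge1-\operatorname{sing}(\nu\Pi_j)$, which tends to 1.

Now let $B$ be a set of observation paths with $Q_\mu(B)=0$. For a path $y$ on $[0,j]$, let $B_y$ be the set of later increments that continue $y$ to an element of $B$. Given $X$, the restriction of $Y$ to $[0,j]$ is independent of the later increments and has a law equivalent to Wiener measure. By the Markov property, for any initial law $\nu'$ and any Borel set $C$,

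$$P_{\nu'}(Y\in B,\ X_j\in C)=0\iff Q_{1_C\cdot(\nu'\Pi_j)}(B_y)=0\ \text{ for Wiener-a.e. }y.$$

Taking $\nu'=\mu$ and $C=\mathcal X$ shows that $Q_\mu(B_y)=0$ for almost every $y$. Next take $\nu'=\nu$, and let $C$ be the complement of a $\mu$-null set carrying the singular part of $\nu\Pi_j$. This gives $Q_\nu(B)\le\operatorname{sing}(\nu\Pi_j)$, which tends to 0. □

**LEMMA 5.5.** *Under* **S** *and* **D**, *$\sup_T\Gamma_T<\infty$, $P$-a.s.*

*Proof.* With suprema taken over integers $T\ge j$, put

$$\ell_j=\sup_{T\ge j}\frac{\psi_{j,T}(X_j)}{\mu(\psi_{j,T})},\qquad \Delta_j=\sup_{T\ge j}\frac{p_j(1)\,\mu(\psi_{j,T})}{p_T(1)}.$$

Then $\ell_j=\ell_0\circ\theta^j\ge1$, and

$$\sup_T\Gamma_T\le\sup_{j\ge1}\ j^2\sqrt{H_j}\,Z_{j-1,j}\,\frac{\ell_j\Delta_j}{p_j(1)}. \tag{12}$$

We examine the factors in turn.

*The factors $\Delta_j$, $H_j$, and $Z_{j-1,j}$.* Lemma 2.1 gives $P(\Delta_j\ge c)\le1/c$. So every $\Delta_j$ is finite and, by the Borel–Cantelli lemma, $\Delta_j\le j^2$ for large $j$.

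Under $P_\mu$ the sequence $\log^+(\sqrt{H_j}Z_{j-1,j})$ is stationary. It is integrable because $\mu(|h|^2)<\infty$, and is therefore $o(j)$ almost surely. By Lemma 5.4, the same is true under $P$.

*The factor $\ell_j$.* The ratio $\psi_{0,T}(x)/\mu(\psi_{0,T})$ is the density of $Q_x$ with respect to $Q_\mu$ on $[0,T]$. As a nonnegative martingale in $T$, it is bounded $Q_\mu$-a.s. If $Q_x\ll Q_\mu$, it is also bounded $Q_x$-a.s. Given $X_j$, the increments of $Y$ after time $j$ have law $Q_{X_j}$. Thus **D** implies that every $\ell_j$ is finite, $P$-a.s.

To control the growth of $\ell_j$, we work under $P_\mu$. For $T\ge1$,

$$\frac{\psi_{0,T}(X_0)}{\mu(\psi_{0,T})}=Z_{0,1}\,M'_T\,M''_T\,\frac{\psi_{1,T}(X_1)}{\mu(\psi_{1,T})},$$

where

$$M'_T=\frac{\psi_{0,T}(X_0)}{Z_{0,1}\psi_{1,T}(X_1)},\qquad M''_T=\frac{\mu(\psi_{1,T})}{\mu(\psi_{0,T})}.$$

By (3) with initial law $\mu$, Lemma 2.1 applies to $M'$ in the filtration $\mathcal F^X_1\vee\mathcal Y_T$ and to $M''$ in the filtration $\mathcal Y_T$. Each supremum exceeds $c$ with probability at most $1/c$. Consequently

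$$\log\ell_0\le\log\ell_1+g,\qquad g:=\log^+Z_{0,1}+\log^+\sup_TM'_T+\log^+\sup_TM''_T\in L^1(P_\mu).$$

In particular, $\{\ell_1<\infty\}\subset\{\ell_0<\infty\}$ almost surely. The two events have the same probability, so they coincide almost surely.

We now use a standard argument on coboundaries; compare [16]. Let $f=\log\ell_0$ if $\ell_0<\infty$, and $f=0$ otherwise. Then $f-f\circ\theta\le g$. Apply the ergodic theorem to $g$ and to the nonnegative function $g-f+f\circ\theta$. It shows that $(f-f\circ\theta^j)/j$ converges almost surely in $[-\infty,\infty)$. By stationarity this sequence tends to 0 in probability, so the limit is 0.

Thus, $P_\mu$-a.s., either $\ell_j=\infty$ for all large $j$, or $\log\ell_j=o(j)$. This is a $\theta$-invariant event, so it has $P$-probability 1. Since the $\ell_j$ are finite under $P$, we conclude that $\log\ell_j=o(j)$, $P$-a.s.

*The factor $p_j(1)$.* For $s=2^{-i}$, $i\ge0$, put

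$$\chi^s_j=\frac1j\sum_{l=1}^{j/s}|Y_{ls}-Y_{(l-1)s}|^2,\qquad b^s_l=\int_{(l-1)s}^{ls}h(X_u)\,du.$$

Under $P_\mu$, expand the squares. The Brownian terms average to $m$. The cross terms are martingale differences bounded in $L^2$, and average to 0. By the ergodic theorem,

$$\lim_{j\to\infty}\chi^s_j=m+E_\mu\Big[\sum_{l\le1/s}|b^s_l|^2\ \Big|\ \mathcal I\Big],$$

where $\mathcal I$ is the invariant $\sigma$-field of $\theta$. On the invariant event where these conditional expectations vanish for every $s$, all the $b^s_l$ vanish almost surely, and hence so do all the $H_j$. Therefore, $P_\mu$-a.s.,

$$H_j=0\text{ for all large }j,\qquad\text{or}\qquad\liminf_j\chi^s_j>m\text{ for some }s. \tag{13}$$

By Lemma 5.4, (13) also holds $P$-a.s.

For $\eta>0$, Chernoff's bound for chi-square variables provides $c=c(s,\eta)>0$ with $\tilde P(\chi^s_j\ge m+\eta)\le e^{-2cj}$. By (3),

$$P\big(\chi^s_j\ge m+\eta,\ p_j(1)\le e^{cj}\big)\le e^{-cj}.$$

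Apply the Borel–Cantelli lemma for all $s$ and all rational $\eta$. In the second case of (13) we obtain $\liminf_j j^{-1}\log p_j(1)>0$.

All the terms on the right of (12) are finite. In the first case of (13), only finitely many are nonzero. In the second case, they tend to zero exponentially fast. □

*Proof of Theorem 5.1.* (i) By (2) and bounded convergence, $\sup_{\tau\le T}\omega_\delta(\tau)\to0$ as $\delta\to0$. Combine Proposition 4.1 with (10), letting first $n\to\infty$ and then $c\to\infty$.

(ii) Take $c$ from Proposition 4.2(ii), and put $\beta=P(\sqrt\delta S_T\ge c\mid\mathcal Y_T)$. By (9), $\alpha_T^2\ge\beta\min\{c/(n\sqrt\delta),\alpha_T\}$. Hence

$$\alpha_T\ge\beta\min\{1,(c/(n\sqrt\delta))^{1/2}\}.$$

Now use $E[\beta]\ge c$ and Proposition 4.1. The term $n^{-1/2}$ is negligible because $\delta_n\to0$. □

*Proof of Theorem 5.2.* Suppose that **D** holds and $n\sqrt{\delta_n}\to\infty$. By (10),

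$$\limsup_{n\to\infty}\ \sup_\tau\ (E[\alpha_\tau])^2\le P\Big(\sup_T\Gamma_T>c\Big).$$

The right side tends to 0 as $c\to\infty$, by Lemma 5.5.

It remains to control $\omega_\delta$. Given $\varepsilon>0$, Condition **S** provides $j$ and $c$ such that $\pi_0\Pi_j$ is bounded by $c\mu$ plus a measure of mass at most $\varepsilon$. Since $\mu$ is invariant, the same holds at all later times. Thus, for $\tau\ge j$,

$$\omega_\delta(\tau)\le c\sqrt{\delta\,\mu(|h|^2)}+2\varepsilon.$$

The times $\tau\le j$ were treated in the previous proof. So $\sup_\tau\omega_\delta(\tau)\to0$, and Proposition 4.1 gives (11).

For (i), let $s(x)$ be the mass of the $Q_\mu$-singular part of $Q_x$. It is measurable, because

$$1-s(x)=\int\liminf_{T\to\infty}\frac{\psi_{0,T}(x)}{\mu(\psi_{0,T})}\,dQ_\mu.$$

If **D** fails, then $c:=\pi_0\Pi_j(s)>0$ for some $j$. For an integer $T\ge j$, condition on $\mathcal F_j\vee\mathcal Y_T$ and then integrate over the increments of $Y$ after $j$:

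$$\bar e_n(T)\ge\tilde E|(U_n(j)-p_j,\psi_{j,T})|=\tilde E\,\|Q_{U_n(j)}-Q_{p_j}\|_{T-j}.$$

Here $\|\cdot\|_t$ is the variation norm on paths restricted to $[0,t]$. As $t\to\infty$, it increases to the variation norm on the whole path space.

We have $p_j\ll\pi_0\Pi_j$, so $Q_{p_j}\ll Q_\mu$ by Lemma 5.4. The limiting norm is therefore at least the singular mass of $Q_{U_n(j)}$, which is $(U_n(j),s)$. By (5), this has $\tilde P$-mean $c$, which proves (i).

Statement (ii) follows from Theorem 5.1(ii). □

*Proof of Corollary 5.3.* We have $\operatorname{sing}(\pi_0\Pi_j)\le\int\operatorname{sing}(\Pi_j(x,\cdot))\,\pi_0(dx)\to0$, so **S** holds. Lemma 5.4, applied to Dirac masses, gives **D**. □

## 6. Rates of convergence and the size of the population

The proof of Lemma 5.5 shows that, under **S**, the conditional mean population $np_j(1)$ grows exponentially unless $h(X)$ eventually vanishes. In this section we also consider a system whose size is prescribed.

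*The controlled system.* Fix positive numbers $a_j$ with $a_0=1$. Immediately after each integer time $j\ge1$, unless the system is extinct, we perform one additional branching. If there are $m_j$ particles, each is independently replaced by a number of particles with mean $na_j/m_j$ and minimal variance. All the new particles receive the mass

$$w_j=\frac{(U(j),1)}{na_j}.$$

Here $U(j)$, like $\mathcal F_j$, refers to the system before this additional step. Otherwise the evolution is that of section 3, and (5) still holds. We put $w_0=1/n$. For the original system we put $w_j=1/n$ for all $j$.

If $h$ is bounded, the $P$-expected size of the controlled system during $(j,j+1]$ is at most $e^{\|h\|^2}na_j$. Indeed, a particle at $x$ just after time $j$ has, under $P$, on average $\tilde E[\psi_{j,\tau}(x)\,\pi_j(\psi_{j,\tau})\mid\mathcal F_j]\le e^{\|h\|^2}$ descendants at a grid time $\tau\le j+1$.

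**Condition R.** The function $h$ is bounded. There are an integer $r\ge1$, a probability $\rho$, and a Borel function $V:\mathcal X\to[1,\infty)$ such that $\Pi_r(x,\cdot)\le V(x)\rho$ for every $x$.

**THEOREM 6.1.** *Assume* **R** *and one of the following.*

(a) *$U$ is the original system, the numbers $\log E[V(X_j)^4]$, $j\ge1$, are finite and $o(j)$, and*

$$\inf_xE_x\Big|\int_0^rh(X_s)\,ds\Big|^2>0.$$

(b) *$U$ is the controlled system and $\sum_{j\ge0}(E[V(X_{j+1})^2]/a_j)^{1/2}<\infty$.*

*Then there is a constant $C$, independent of $n$ and $\delta$, such that the error of $U$ satisfies*

$$\sup_{t\ge0}e_n(t)\le C\big((n\sqrt\delta)^{-1/2}+\sqrt\delta\big). \tag{14}$$

*Moreover, for every Borel $\varphi$ with $\|\varphi\|\le1$ and every $\varepsilon>0$,*

$$P\Big(\sup_{T=1,2,\dots}\Big|\frac{(U(T),\varphi)}{p_T(1)}-\pi_T(\varphi)\Big|\ge\varepsilon\Big)\le\frac{C}{\varepsilon\,(n\sqrt\delta)^{1/2}}. \tag{15}$$

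*In case* (a) *with $\delta=1/n$, there is $c>0$ such that $cn^{-1/4}\le\sup_te_n(t)\le2Cn^{-1/4}$ for all large $n$.*

If $E[V(X_j)^2]$ grows polynomially, then $a_j$ can be chosen polynomial in (b). If $\delta$ is kept fixed, (15) gives the rate $n^{-1/2}$.

We start with the error made in one unit of time. Write $\bar U(j)=U(j)$ for $j\ge1$ and $\bar U(0)=\pi_0$.

**LEMMA 6.2.** *Let $h$ be bounded, let $t\in(j,j+1]$, and let $\tau$ be the last grid time not exceeding $t$. Let $f$ be a jointly measurable random function on $\mathcal X$, depending only on the increments of $Y$ after $t$, and put $g(x)=\tilde E[f(x)^2]$. For either system,*

$$\tilde E\Big[\big((U(t),f)-(\bar U(j),K_{j,\tau}\Pi_{t-\tau}f)\big)^2\,\Big|\,\mathcal F_j\Big]\le\frac{C\,w_j}{\sqrt\delta}\,(\bar U(j),\Pi_{t-j}g)$$

*whenever the right side is finite. The constant $C$ depends only on $\|h\|$. For $j=0$ the conditioning is omitted.*

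*Proof.* Fix $Y$. For $j\le t_k\le\tau$, let $\Xi$ be the sum of $f$ over the descendants at time $t$ of a particle born at $(t_k,x)$. Put

$$f_k(x)=\mathbf E_{k,x}\Xi=K_{t_k,\tau}\Pi_{t-\tau}f(x),\qquad F_k(x)=\mathbf E_{k,x}\Xi^2.$$

For $t_k=\tau$ we have $F_k=\Pi_{t-\tau}f^2$. Conditioning on the first branching and using (7),

$$F_{k-1}(x)\le\mathsf E_{t_{k-1},x}\big[G_kF_k(X_{t_k})+2G_k(G_k-1)^+f_k(X_{t_k})^2\big].$$

Now average over $Y$. For each signal path, $G_k$ is independent of the functions $F_k$ and $f_k$. Since $\tilde E[Z_{s,u}^2\mid X]\le e^{(u-s)\|h\|^2}$, the Cauchy–Schwarz inequality gives

$$\tilde E[G_k(G_k-1)^+\mid X]\le C\sqrt\delta,\qquad \tilde E[f_k(x)^2]\le C\,\Pi_{t-t_k}g(x).$$

Hence $\tilde E[F_{k-1}]\le\Pi_\delta\tilde E[F_k]+C\sqrt\delta\,\Pi_{t-t_{k-1}}g$. After at most $1/\delta$ steps, the function $F=F_{j/\delta}$ satisfies $\tilde E[F]\le C\delta^{-1/2}\Pi_{t-j}g$.

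Given $\mathcal F_j$ and $Y$ (given $Y$ alone if $j=0$), the variable $(U(t),f)$ is a sum over independent families. Its mean is $(\bar U(j),K_{j,\tau}\Pi_{t-\tau}f)$. We claim that its variance is at most $w_j(\bar U(j),F)$.

This is immediate for the original system and for $j=0$. In the controlled system, a particle of mass $w$ at $x$ is replaced by $q$ particles, with $\operatorname{Var}q\le\mathbf Eq=w/w_j$. The variance of its contribution is

$$w_j^2\big(\mathbf Eq\operatorname{Var}\Xi+\operatorname{Var}q\,(\mathbf E\Xi)^2\big)\le w_j\,w\,F(x),$$

which proves the claim. Since $F$ is independent of $\mathcal F_j$ under $\tilde P$, the lemma follows. □

*Proof of Theorem 6.1.* Put

$$\eta_j=U(j+1)-\bar U(j)K_{j,j+1},\qquad \epsilon_j=\delta^{-1/4}\,\tilde E\sqrt{w_j\,(\bar U(j),\Pi_1V^2)}.$$

*The sum of the $\epsilon_j$.* We claim that

$$\sum_j\epsilon_j\le C(n\sqrt\delta)^{-1/2}. \tag{16}$$

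In case (b), the Cauchy–Schwarz inequality and (5) give $\epsilon_j\le(na_j\sqrt\delta)^{-1/2}(E[V(X_{j+1})^2])^{1/2}$, and (16) follows.

In case (a), use Jensen's inequality given $Y$, the bound $p_j(\Pi_1V^2)^2\le p_j(1)\,p_j(\Pi_1V^4)$, and the Cauchy–Schwarz inequality:

$$(n\sqrt\delta)^{1/2}\epsilon_j\le\tilde E\sqrt{p_j(\Pi_1V^2)}\le\big(\tilde E\sqrt{p_j(1)}\big)^{1/2}\big(E[V(X_{j+1})^4]\big)^{1/4}.$$

It suffices to show that $\tilde E\sqrt{p_j(1)}$ decays exponentially. Let $c_0$ be the infimum in (a), and let $L=\nu(\psi_{0,r})$ for a probability $\nu$. Then

$$c_0\le E_\nu|Y_r|^2-mr=\tilde E\big[(\sqrt L-1)(\sqrt L+1)|Y_r|^2\big].$$

By the Cauchy–Schwarz inequality,

$$c_0^2\le4\,(1-\tilde E\sqrt L)\,(E_\nu|Y_r|^4+\tilde E|Y_r|^4).$$

As $h$ is bounded, this gives $\tilde E\sqrt L\le\beta<1$ with $\beta$ independent of $\nu$. Since $p_{j+r}(1)=p_j(1)\,\pi_j(\psi_{j,j+r})$, we get $\tilde E\sqrt{p_j(1)}\le\beta^{\lfloor j/r\rfloor}$. This proves (16).

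*The decomposition of the error.* Let $t\in(J,J+1]$ with $J$ an integer, and let $\tau$ be the last grid time not exceeding $t$. Put $\varphi'=\Pi_{t-\tau}\varphi$, where $\|\varphi\|\le1$. Telescoping gives

$$(U(t),\varphi)-p_\tau(\varphi')=\sum_{j<J}(\eta_j,K_{j+1,\tau}\varphi')+\big[(U(t),\varphi)-(\bar U(J),K_{J,\tau}\varphi')\big]. \tag{17}$$

Recall that $V\ge1$. By Lemma 6.2, the last term has $L^1(\tilde P)$ norm at most $C\epsilon_J$. If $\tau<j+1+r$, the lemma applies to $f=K_{j+1,\tau}\varphi'$ with $g\le e^{r\|h\|^2}$, so the $j$th term has norm at most $C\epsilon_j$.

For the older terms we use **R**. Choose jointly measurable versions of the density of $\Pi_r(x,\cdot)$ with respect to $\rho$, bounded by $V(x)$, and of the laws of the bridges of the signal. Let $\kappa_j(x,z)$ be this density multiplied by the average of $Z_{j+1,j+1+r}$ over the bridge from $x$ to $z$. Then

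$$K_{j+1,j+1+r}(x,dz)=\kappa_j(x,z)\,\rho(dz),\qquad \tilde E[\kappa_j(x,z)^2]\le e^{r\|h\|^2}V(x)^2.$$

Define the random measure $\Lambda_j(dz)=|(\eta_j,\kappa_j(\cdot,z))|\,\rho(dz)$. Lemma 6.2, applied for each $z$, gives $\tilde E[\Lambda_j(1)]\le C\epsilon_j$. For $\tau\ge j+1+r$,

$$|(\eta_j,K_{j+1,\tau}\varphi')|\le\Lambda_j(\psi_{j+1+r,\tau}). \tag{18}$$

The right side is a $\tilde P$-martingale in $\tau$ with mean $\tilde E[\Lambda_j(1)]$.

Every term of (17) is now bounded. Together with (16), (6), and $\omega_\delta\le\|h\|\sqrt\delta$, this proves (14) for $t>0$. At $t=0$ the error is at most $n^{-1/2}$.

*The supremum over time.* At an integer time $T\ge1$, (17) and (18) give $|(U(T),\varphi)-p_T(\varphi)|\le M_T+M'_T$, where

$$M_T=\sum_{j+1+r\le T}\Lambda_j(\psi_{j+1+r,T}),\qquad M'_T=\sum_{j<T\le j+r}|(\eta_j,K_{j+1,T}\varphi)|.$$

The process $M$ is a $\tilde P$-submartingale for $(\mathcal F_T)$, with means at most $C\sum_j\epsilon_j$. Lemma 2.1 therefore controls $\sup_TM_T/p_T(1)$. For the second part,

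$$E\sum_T\frac{M'_T}{p_T(1)}=\sum_T\tilde E[M'_T]\le Cr\sum_j\epsilon_j.$$

Markov's inequality and (16) now give (15).

The final lower bound is Theorem 5.1(ii) with $T=r$. □

**REMARK 6.3.** Suppose only that $h$ is bounded. For $t\le T$, every term of (17) satisfies Lemma 6.2 with $g\le e^{T\|h\|^2}$. The square of the bias in (6) has mean at most $C_T\delta$. For the original system we obtain

$$\tilde E\big[((U_n(t),\varphi)-p_t(\varphi))^2\big]\le C_T\|\varphi\|^2\big((n\sqrt\delta)^{-1}+\delta\big).$$

The same proof applies to a deterministic initial configuration, with $p_t$ replaced by $U_n(0)K_{0,t}$. Combined with the estimate [7, (50)] for the effect of the initial value, this recovers [7, Proposition 5.1] for the initial conditions allowed there.

## 7. Examples

**7.1. Example 1.** The first model simulated in [7] is $dX_t=-\beta X_t\,dt+\sigma\,dB_t$ on $\mathbb R$, with $\sigma>0$, $h=\arctan$, and a Gaussian initial law. We allow any $\beta\ge0$, so Brownian motion is included.

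Condition **R** holds with $r=1$, the Cauchy law $\rho$, and $V(x)=C(1+x^2)$. The moments of $V(X_j)$ grow at most polynomially. The function $x\mapsto E_x(\int_0^1\arctan X_s\,ds)^2$ is continuous and positive, and tends to $\pi^2/4$ at infinity. So Theorem 6.1(a) applies, and the algorithm of [7] has uniform error of exact order $n^{-1/4}$.

The controlled system satisfies (14) and (15) with $a_j=(1+j)^3$ if $\beta>0$, and with $a_j=(1+j)^5$ if $\beta=0$.

**7.2. Example 2.** Let $X$ be a stable linear diffusion with nondegenerate noise, and let $h$ be Borel with at most polynomial growth. Corollary 5.3 gives (11) for every initial law. This includes the corresponding Kalman–Bucy models, whose sensors are unbounded.

The corollary also covers every finite Markov chain, reducible or not, on taking an invariant $\mu$ that charges all recurrent states.

**7.3. Example 3.** Ergodicity in total variation is not necessary. Suppose that $\mu$ is invariant, $\mu(|h|^2)<\infty$, and $\pi_0\ll\mu$. Suppose also that signals started from any two points can be coupled so that

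$$\int_0^\infty|h(X_t)-h(X'_t)|^2dt<\infty\quad\text{a.s.}$$

Couplings of this kind are used for filter stability in [17]. By the Cameron–Martin theorem all the laws $Q_x$ are equivalent, so **S** and **D** hold. This applies to Lipschitz sensors and to equations, in any dimension and with degenerate noise, whose solutions contract exponentially under a common noise.

**7.4. Example 4.** Condition **D** can fail for a smooth stationary ergodic signal. Let $X_t=X_0+t$ on the circle $\mathbb R/2\pi\mathbb Z$, with $X_0$ uniform and $h=\cos$. Then

$$\frac2t\int_0^te^{-is}\,dY_s\to e^{iX_0}\quad\text{a.s.},$$

so every $Q_x$ is singular with respect to $Q_\mu$. The proof of Theorem 5.2(i) gives $\limsup_{t\to\infty}\bar e_n(t)\ge1$ for every $n$. If any nonzero multiple of a Brownian motion is added to the signal, Corollary 5.3 applies and the convergence becomes uniform in time.
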